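# Exact Speed Limits of Augmented Saddle Flow Dynamics: Lower Bounds and Algorithm Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** You, Liu and Mallada proved that the saddle flow of a $\mu$-strongly convex, $q$-strongly concave function converges at the rate $\min\{\mu,q\}$, and that virtual variables make saddle flows converge on linear programs. We determine how much such state augmentation can achieve. We allow any continuously differentiable dynamic feedback that is added to the gradient field, does not depend on the objective, and leaves saddle points at rest. When no bound on the coupling is given, the best worst-case rate is exactly $\sqrt{\mu q}$. One virtual copy of the state attains it, also under projection onto polyhedra. For solvable linear programs, including degenerate ones, we compute the exact asymptotic rate of the augmented primal-dual dynamics. After tuning it equals $\sigma/2$, where $\sigma$ is the smallest nonzero singular value of the constraints active at every optimum. No augmentation guarantees more from a lower bound on $\sigma$. Finally, we find the optimal convergence factor for strongly convex-strongly concave problems of unrestricted dimension, among all deterministic methods that use proximal steps of a fixed size.

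## I. Introduction

Saddle flows descend the gradient in one group of variables and ascend it in the other. They solve constrained optimization problems in a distributed way, and they describe physical networks such as power systems [3]. In the second case the gains on the gradient belong to the plant. A designer can add feedback, but cannot rescale time.

You, Liu and Mallada [1] give the rate $\min\{\mu,q\}$ for strongly convex-strongly concave objectives, whatever the coupling between the variables. Building on [2], they also attach a filtered copy to each variable. The augmented flow converges on linear programs, but no rate is given. A related use of auxiliary variables appears in [4]. A discrete version is analyzed in [5] for unconstrained bilinear problems and for equal moduli.

For gradient methods in discrete time, the dependence on $\sqrt{\mu q}$ is known up to constant factors [6], [7]. Exact convergence factors are known for smooth strongly convex minimization [8], [9] and for proximal methods on strongly monotone operators [10]. The latter result sees only $\min\{\mu,q\}$. For linear programs, restarts are optimal up to constants in terms of a sharpness constant [11]. The local rate of the primal-dual hybrid gradient method has been bounded through a local sharpness constant [12] and, after finite identification, through a singular value of a reduced matrix [13]. These works do not identify the best rate that feedback can give a saddle flow.

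This paper makes the following contributions.

- *Lower Bounds:* No continuously differentiable augmentation, of any order, guarantees a rate above $\sqrt{\mu q}$ for all couplings. On linear programs whose singular value parameter is at least $\sigma$, the limit is $\sigma/2$. The feedback may be nonlinear, time-varying and centralized.
- *An Optimal Augmentation:* A linear, time-invariant, coordinate-wise feedback attains $\sqrt{\mu q}$ globally, for projected flows of non-quadratic functions.
- *Optimal Proximal Steps:* For deterministic methods with a fixed proximal step $\tau$, in unrestricted dimension and with $\mu\ge q$, the optimal factor per step is
$$r_\star=\max\Big\{\frac{1-\sqrt{\alpha\beta}}{1+\sqrt{\alpha\beta}},\ 1-\sqrt\beta\Big\},\qquad \alpha=\frac{\tau\mu}{1+\tau\mu},\quad \beta=\frac{\tau q}{1+\tau q}.\tag{1}$$
For $\mu=q$ this is the factor $1/(1+2\tau q)$ of [10]. For $\mu>q$ it is strictly smaller.
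- *Linear Programming:* We find the exact asymptotic rate of the solver of [1] on every solvable linear program with nonzero cost. When tuned, that solver meets the limit $\sigma/2$.

*Organization:* Section II defines augmentations, and Section III proves the lower bounds. Section IV attains $\sqrt{\mu q}$. Section V treats proximal steps, and Section VI treats constrained optimization. Section VII concludes.

*Relation to earlier techniques:* Section III is in the spirit of the Poisson sensitivity integral [14] and of gain-margin bounds for algorithms [15]. Sections IV and V use the partial conjugate, which Kovalev and Gasnikov [7] used for acceleration. We combine it with a filtered convexity inequality of Zames–Falb type, as in [16], [8]. The rotation argument in Section V is the resisting oracle of Nemirovski and Yudin [17].

*Notation:* Norms are Euclidean, vector inequalities are entrywise, and $W^*$ is the conjugate transpose. For a closed convex set $\mathcal P$, $\mathcal N_{\mathcal P}(p)$ is the normal cone at $p$, and $\Pi_{\mathcal P}[p,s]$ is the projection of $s$ onto the tangent cone. Thus $s-\Pi_{\mathcal P}[p,s]\in\mathcal N_{\mathcal P}(p)$.

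## II. Problem Formulation

Let $\mathcal D=\mathcal X\times\mathcal Y\subseteq\mathbb R^n\times\mathbb R^m$ be a product of nonempty closed convex polyhedra. Let $S$ be convex-concave on $\mathcal D$, and write $z=(x,y)$ and $F=(-\nabla_xS,\nabla_yS)$. The projected saddle flow is $\dot z=\Pi_{\mathcal D}[z,F(z)]$.

**Assumption 1.** $S$ has a Lipschitz gradient and is $\mu$-strongly convex in $x$ and $q$-strongly concave in $y$, with $\mu\ge q>0$.

The Lipschitz constant is arbitrary and unknown. The ordering $\mu\ge q$ loses nothing, since the two players can be exchanged.

**Definition 1 (Augmentation).** An augmentation is a system
$$\dot z=\Pi_{\mathcal D}[z,F(z)+\varphi(t,z,\zeta)],\qquad \dot\zeta=\chi(t,z,\zeta),\qquad \zeta(0)=\zeta_0(z(0)),\tag{2}$$
with $\zeta$ of any finite dimension, such that

1. $\varphi,\chi,\zeta_0$ are continuously differentiable and do not depend on $S$;
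2. for $F\equiv0$, every solution exists for all $t\ge0$ and has $z(t)\equiv z(0)$.

The maps may depend on $\mathcal D$ and on class constants such as $\mu$ and $q$. In the interior of $\mathcal D$, the second condition says that a trajectory started at a saddle point stays there. The augmentation of [1], started with $\hat z(0)=z(0)$, has $\zeta=\hat z$ and $\chi=-\varphi=\rho(z-\hat z)$.

**Definition 2 (Local Gain).** For a problem with a unique saddle point $z_\star$, the local gain of an augmentation is
$$\Gamma(t)=\limsup_{z(0)\to z_\star}\frac{\|z(t)-z_\star\|}{\|z(0)-z_\star\|}.$$

Any local or global estimate $\|z(t)-z_\star\|\le Ke^{-ct}\|z(0)-z_\star\|$ implies $\Gamma(t)\le Ke^{-ct}$.

*Remark 1.* Some normalization is necessary, since multiplying $F$ by a constant multiplies the rate of the saddle flow by that constant. Definition 1 keeps the gain on $F$ equal to one. It therefore excludes the preconditioned dynamics of [1, Sec. VI-C], which change the gains.

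## III. Lower Bounds

This section shows that an augmentation cannot be fast for all couplings at once. Fix any $n=m\ge1$ and any $\sigma>0$, and consider two families indexed by a real number $\omega$:

- **(A)** $S=\frac\mu2\|x\|^2+\omega y^Tx-\frac q2\|y\|^2$ on $\mathbb R^n\times\mathbb R^n$.
- **(B)** $S=\omega(y-\mathbf 1)^Tx$ on $\mathbb R^n\times\mathbb R^n_{\ge0}$, with $|\omega|\ge\sigma$.

Family (B) consists of the Lagrangians of the linear programs $\min\{-\omega\mathbf 1^Tx:\omega x\le0\}$. In both families the saddle point is unique, interior and independent of $\omega$.

Let $\vartheta$ be uniformly distributed on $[0,2\pi]$.

**Lemma 1.** Let $f$ be entire, with $|f(\nu)|\le Ce^{T|\operatorname{Im}\nu|}$ and $f(ic)=1$ for some $c>0$. Then $\mathbb E\log|f(c\tan\vartheta)|\ge-Tc$.

*Proof.* The function $g(\nu)=e^{iT\nu}f(\nu)$ is bounded and analytic in the upper half-plane. Such functions satisfy [18, Ch. II]
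$$\log|g(ic)|\le\int_{\mathbb R}\log|g(\nu)|\,\frac{c\,d\nu}{\pi(c^2+\nu^2)}.$$
The left side is $-Tc$, and the weight is the density of $c\tan\vartheta$. ∎

**Theorem 2.** For every augmentation and every $t\ge0$, the local gain $\Gamma_\omega$ satisfies
$$\mathbb E\log\Gamma_\omega(t)\ge-\sqrt{\mu q}\;t\quad\text{in (A), with }\omega=\sqrt{\mu q}\tan\vartheta,$$
$$\mathbb E\log\Gamma_\omega(t)\ge-\sigma t/2\quad\text{in (B), with }\omega=\sigma/\cos\vartheta.$$

*Proof.* We continue the linearized flow to complex $\omega$. Let $J=\begin{bmatrix}0&-I_n\\I_n&0\end{bmatrix}$. The Jacobian of $F$ is $L_\omega=\omega J-\operatorname{diag}(\mu I,qI)$ in (A), and $L_\omega=\omega J$ in (B).

Since $F(z_\star)=0$, the solution of (2) from $z_\star$ is the same as for $F\equiv0$. In particular it does not depend on $\omega$. Let $G(t)$ be the Jacobian of $(\varphi,\chi)$ in $(z,\zeta)$ along this solution. The projection is inactive nearby, so the derivative $W$ of $(z(t),\zeta(t))$ with respect to $z(0)$ solves
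$$\dot W=\big(\operatorname{diag}(L_\omega,0)+G(t)\big)W,\qquad W(0)=\begin{bmatrix}I_{2n}\\ \partial\zeta_0(z_\star)\end{bmatrix}.\tag{3}$$
Fix $t$, and let $\Phi(\omega)$ be the top $2n\times2n$ block of $W(t)$. Then $\Gamma_\omega(t)=\|\Phi(\omega)\|$, and (3) defines $\Phi$ as an entire function of $\omega$.

Let $W_0$ solve (3) with $L_\omega$ replaced by zero. By Definition 1, its top block is the identity at all times. If $L_\omega v=0$, then $W_0v$ and $Wv$ solve the same initial value problem. Hence
$$L_\omega v=0\quad\Longrightarrow\quad\Phi(\omega)v=v.\tag{4}$$

The Hermitian part of $\omega J$ has eigenvalues $\pm\operatorname{Im}\omega$, each $n$ times. Therefore $\|\Phi(\omega)\|\le Ce^{t|\operatorname{Im}\omega|}$. Here and below, $C$ may depend on $t$ but not on $\omega$.

In (A), $L_\omega$ is singular at $\omega=i\sqrt{\mu q}$. Take a unit vector $v$ in its kernel. By (4), Lemma 1 applies to $f=v^*\Phi v$ with $T=t$ and $c=\sqrt{\mu q}$. This proves the first claim.

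In (B), we bound volumes. The matrix $W$ has full column rank. Let $P$ be the orthogonal projector onto its range, and let $H$ be the Hermitian part of the coefficient matrix in (3). Then
$$\frac{d}{dt}\log\det(W^*W)=2\operatorname{tr}(PH)\le2n|\operatorname{Im}\omega|+4n\|G(t)\|.$$
Since $\Phi^*\Phi\preceq W^*W$, we obtain $|\det\Phi(\omega)|\le Ce^{nt|\operatorname{Im}\omega|}$.

The product $\det\Phi(\omega)\det\Phi(-\omega)$ is even. Substituting $\omega^2=\sigma^2+\nu^2$ therefore gives an entire function $f(\nu)$. By (4), $\Phi(0)=I$, so $f(i\sigma)=1$. Moreover,
$$2(\operatorname{Im}\omega)^2=|\omega^2|-\operatorname{Re}\omega^2\le|\nu^2|-\operatorname{Re}\nu^2=2(\operatorname{Im}\nu)^2.$$
So Lemma 1 applies with $T=2nt$ and $c=\sigma$. The value $\nu=\sigma\tan\vartheta$ corresponds to $\omega=\pm\sigma/\cos\vartheta$, and both signs have the same law. Using $|\det\Phi|\le\|\Phi\|^{2n}$, we get $4n\,\mathbb E\log\Gamma_\omega(t)\ge-2n\sigma t$. ∎

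**Corollary 3.** Let $c=\sqrt{\mu q}$ in (A) and $c=\sigma/2$ in (B). For every augmentation and every $t$, some member of the family has $\Gamma(t)\ge e^{-ct}$. If the Jacobian of $(\varphi,\chi)$ in $(z,\zeta)$ is bounded, then a single member has $\limsup_{t\to\infty}t^{-1}\log\Gamma(t)\ge-c$.

*Proof.* The first claim is immediate from Theorem 2. If $G$ is bounded, then $t^{-1}\log\Gamma_\omega(t)$ is bounded above uniformly in real $\omega$ and $t\ge1$. Fatou's lemma along integer times gives $\mathbb E\limsup t^{-1}\log\Gamma_\omega(t)\ge-c$. ∎

## IV. Exponential Convergence at the Optimal Rate

### A. A Convexity Inequality

Let Assumption 1 hold, and translate so that $z_\star=0$ and $S(0)=0$. The function
$$R(x,y)=S(x,y)-\tfrac\mu2\|x\|^2+\tfrac q2\|y\|^2$$
is convex-concave and has the same gradient as $S$ at the origin. Hence $R(0,y)\le0\le R(x,0)$ on $\mathcal D$. We call $(g,k)$ a *subgradient pair* at $(x,y)\in\mathcal D$ if
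$$g\in\nabla_xR(x,y)+\mathcal N_{\mathcal X}(x),\qquad k\in-\nabla_yR(x,y)+\mathcal N_{\mathcal Y}(y).$$

The partial conjugate
$$\Psi(g,y)=\sup_{x\in\mathcal X}\{g^Tx-R(x,y)\},\qquad y\in\mathcal Y,$$
is closed and jointly convex. It satisfies $\Psi\ge0$ and $\Psi(0,0)=0$.

**Lemma 4.** Let $(g,k)$ be a subgradient pair at $(x,y)$. Then $\Psi(g,y)=g^Tx-R(x,y)$. For every $\theta\in[0,1]$ and every $(\bar g,\bar y,\bar\Psi)$ in the epigraph of $\Psi$,
$$\Psi(g,y)-(1-\theta)\bar\Psi\le x^T\big(g-(1-\theta)\bar g\big)+k^T\big(y-(1-\theta)\bar y\big).$$

*Proof.* The condition on $g$ says that $x$ attains the supremum. For any $g'$ and any $y'\in\mathcal Y$, concavity of $R(x,\cdot)$ gives
$$\Psi(g',y')\ge g'^Tx-R(x,y')\ge\Psi(g,y)+x^T(g'-g)+k^T(y'-y).$$
Add this inequality at $(\bar g,\bar y)$ with weight $1-\theta$ and at $(0,0)$ with weight $\theta$. ∎

### B. Augmented Saddle Flow Dynamics

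Set
$$c=\sqrt{\mu q},\qquad\theta=\sqrt{q/\mu},\qquad\rho_x=(1-\theta)\mu,\qquad\rho_y=(1-\theta)(2\mu-c).$$
We propose the following dynamics, started with $(\hat x(0),\hat y(0))=z(0)\in\mathcal D$:
$$\begin{aligned}\dot x&=\Pi_{\mathcal X}[x,-\nabla_xS-\rho_x(x-\hat x)],&\dot{\hat x}&=2c\,(x-\hat x),\\ \dot y&=\Pi_{\mathcal Y}[y,+\nabla_yS+\rho_y(y-\hat y)],&\dot{\hat y}&=2\mu\,(y-\hat y).\end{aligned}\tag{5}$$
As in [1], each coordinate interacts only with its own copy. The essential change is the sign of the second feedback: the variable with the smaller modulus is repelled by its copy. A Lipschitz field projected onto a polyhedron has unique global solutions [19, Thm. 2.5], so (5) is an augmentation.

**Theorem 5.** Let Assumption 1 hold. Then every solution of (5) satisfies
$$\|z(t)-z_\star\|\le\frac{(2-\theta)^2}{\theta}\,e^{-\sqrt{\mu q}\,t}\,\|z(0)-z_\star\|.$$

*Proof.* Translate as above. For almost every $t$ there is a subgradient pair $(g,k)$ at $z(t)$ with
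$$\dot x=-g-\mu x-\rho_x(x-\hat x),\qquad\dot y=-k-qy+\rho_y(y-\hat y).$$
Define filtered quantities, all starting at zero, by
$$\frac d{dt}(\bar g,\bar y,\bar\Psi)=2\mu\big[(g,y,\Psi(g,y))-(\bar g,\bar y,\bar\Psi)\big].$$
This triple is an average of the origin and other points in the epigraph of $\Psi$, so it lies in the epigraph. Substitution into the filter equations, using $\rho_x=\mu-c$, verifies
$$\bar g=\mu\big(\hat x-2x+e^{-2\mu t}x(0)\big),\qquad\bar y=\hat y-e^{-2\mu t}y(0).$$
Put $\eta=y-(1-\theta)\bar y$. Since $c=\theta\mu$ and $q=\theta c$,
$$\begin{aligned}\dot x+cx&=-\big(g-(1-\theta)\bar g\big)-\rho_xe^{-2\mu t}x(0),\\ \dot\eta+c\eta&=-k-\rho_ye^{-2\mu t}y(0),\\ \dot{\bar\Psi}+2c\bar\Psi&=2\mu\big(\Psi(g,y)-(1-\theta)\bar\Psi\big).\end{aligned}$$

Consider $V=\|x\|^2+\|\eta\|^2+\bar\Psi/\mu$, for which $V(0)=\|z(0)\|^2$. Lemma 4 and $\rho_x\le\rho_y$ give
$$\dot V+2cV\le2\rho_ye^{-2\mu t}\|z(0)\|\sqrt V.$$
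Integrating,
$$e^{ct}\sqrt{V(t)}\le\Big(1+\frac{\rho_y}{2\mu-c}\Big)\|z(0)\|=(2-\theta)\|z(0)\|.$$
Next, $\dot{\bar y}=2\mu\eta-2c\bar y$ yields $e^{ct}\|\bar y\|\le\frac2\theta(2-\theta)\|z(0)\|$. The claim follows from $\|z\|\le\sqrt V+(1-\theta)\|\bar y\|$. ∎

By Corollary 3, $\sqrt{\mu q}$ is thus exactly the best rate that an augmentation can guarantee under Assumption 1. It exceeds the rate of [1] by the factor $\sqrt{\mu/q}$, at the price of a prefactor of at most $4\sqrt{\mu/q}$.

## V. Proximal Discretization

We now count implicit steps in place of elapsed time. This lets us drop every regularity requirement on the method. Fix $\tau>0$, and let $\mathsf P(u,v)$ be the saddle point over $\mathcal D$ of
$$S(x,y)+\tfrac1{2\tau}\|x-u\|^2-\tfrac1{2\tau}\|y-v\|^2.$$
This is one backward Euler step of the projected saddle flow.

**Definition 3 (Minimax Error).** Consider deterministic methods that know $\mu,q,\tau,\mathcal D$ and a point $z_0$, and that access $S$ only through $N$ calls to $\mathsf P$. Let $\mathcal E_N$ be the infimum of all $\varepsilon$ for which some method returns a point within $\varepsilon\|z_0-z_\star\|$ of $z_\star$ on every problem satisfying Assumption 1, in every dimension.

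**Theorem 6.** Let $\alpha,\beta,r_\star$ be as in (1). There is a constant $K$, depending only on $\tau\mu$ and $\tau q$, such that
$$\beta^{1/4}\,r_\star^N\le\mathcal E_N\le K\,r_\star^N\qquad\text{for all }N\ge1.$$

Throughout the proof, $z_0=0$, $\gamma=\sqrt{\alpha\beta}$ and $r=(1-\gamma)/(1+\gamma)$.

### A. Proof of the Upper Bound

We may assume $r\ge1-\sqrt\beta$, so that $r=r_\star$. Otherwise, decrease $\mu$ until equality holds. This enlarges the class and preserves $r_\star$. Equality is reached before $\mu=q$, because $(1-\beta)/(1+\beta)>1-\sqrt\beta$.

Set $\theta=\sqrt{\beta/\alpha}$ and
$$p=1-\frac{1-r^2}\theta=1-\frac{(1-r)^2}{\beta}.$$
The two expressions show that $0\le p\le r^2$. Starting from $\xi_0=\bar g_0=0$ and $\eta_0=\bar y_0=0$, iterate
$$\begin{aligned}&u_t=\frac{\xi_t+(1-\theta)\bar g_t}{1-\alpha},\qquad v_t=\frac{\eta_t+(1-\theta)\bar y_t}{1-\beta},\qquad(x_t,y_t)=\mathsf P(u_t,v_t),\\ &g_t=(1-\alpha)u_t-x_t,\qquad k_t=(1-\beta)v_t-y_t,\\ &\xi_{t+1}=r(2x_t-\xi_t),\qquad\eta_{t+1}=r(\eta_t-2k_t),\\ &(\bar g_{t+1},\bar y_{t+1})=p(\bar g_t,\bar y_t)+(1-p)(g_t,y_t).\end{aligned}\tag{6}$$
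The method returns $(x_{N-1},y_{N-1})$.

The recursion has the fixed point
$$(\xi,\bar g,\eta,\bar y)=\big((1-\gamma)x_\star,\,-\alpha x_\star,\,\theta(1-\gamma)y_\star,\,y_\star\big),$$
at which $(u,v)=(x,y)=z_\star$. Subtracting it, we may assume that the saddle point is the origin and that the initial state is $O(\Delta)$, where $\Delta$ is the initial distance. All implied constants depend only on $\alpha$ and $\beta$.

Next subtract $p^t(\bar g_0,\bar y_0)$ from $(\bar g_t,\bar y_t)$, and add $(1-\theta)p^t(\bar g_0,\bar y_0)$ to $(\xi_t,\eta_t)$, with $0^0=1$. Now the filters start at zero. The relations (6) still hold, except for additive errors $O(p^t\Delta)$ in the updates of $\xi$ and $\eta$.

Let $\tau_x=\tau(1-\alpha)$ and $\tau_y=\tau(1-\beta)$. The optimality conditions for $\mathsf P$ say that $(g_t/\tau_x,k_t/\tau_y)$ is a subgradient pair at $(x_t,y_t)$. Put $\Psi_t=\Psi(g_t/\tau_x,y_t)$, $\bar\Psi_0=0$ and $\bar\Psi_{t+1}=p\bar\Psi_t+(1-p)\Psi_t$. By convexity, $(\bar g_t/\tau_x,\bar y_t,\bar\Psi_t)$ lies in the epigraph of $\Psi$. From (6) and the definition of $p$,
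$$\begin{aligned}\|2x_t-\xi_t\|^2&=\|\xi_t\|^2-4x_t^T\big(g_t-(1-\theta)\bar g_t\big),\\ \|\eta_t-2k_t\|^2&=\|\eta_t\|^2-4k_t^T\big(y_t-(1-\theta)\bar y_t\big),\\ \bar\Psi_{t+1}&=r^2\bar\Psi_t+(1-p)\big(\Psi_t-(1-\theta)\bar\Psi_t\big).\end{aligned}$$

Define
$$V_t=\frac{\|\xi_t\|^2}{1-\alpha}+\frac{\|\eta_t\|^2}{1-\beta}+\frac{4\tau r^2}{1-p}\bar\Psi_t.$$
Without the additive errors, Lemma 4 gives $V_{t+1}\le r^2V_t$. With them, the triangle inequality gives $\sqrt{V_{t+1}}\le r\sqrt{V_t}+O(p^t\Delta)$. Since $p<r$, both $\xi_t$ and $\eta_t$ are $O(r^t\Delta)$. Their updates then give the same bound for $x_t$ and $k_t$. Finally,
$$\bar y_{t+1}=r^2\bar y_t+(1-p)(\eta_t-k_t),\qquad y_t=\eta_t-k_t+(1-\theta)\bar y_t,$$
so $y_t=O(r^t\Delta)$. ∎

### B. Proof of the Lower Bound

We prove one bound for each term in (1).

*The first term.* Let $M$ be large and odd. On $\mathbb R^M$, let $C$ be the cyclic shift $(Cw)_i=w_{i-1}$, and let $\Sigma$ be the reversal $(\Sigma w)_i=w_{M+1-i}$. Let $x$ range over $\ker(\Sigma-I)$ and $y$ over $\ker(\Sigma+I)$, and identify $z$ with $x+y$. Let $\Lambda$ multiply $x$ by $1-\alpha$ and $y$ by $1-\beta$.

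Since $M$ is odd, $Q=(I-C)(I+C)^{-1}$ is defined. It is skew-symmetric. It also exchanges the two subspaces, because $\Sigma C\Sigma=C^{-1}$ gives $\Sigma Q\Sigma=-Q$. Hence, for any $z_\star$,
$$F(z)=-\big(\operatorname{diag}(\mu I,qI)+\tau^{-1}\Lambda^{-1/2}Q\Lambda^{-1/2}\big)(z-z_\star)$$
comes from a quadratic $S$ satisfying Assumption 1. As $(I+Q)^{-1}=\frac12(I+C)$,
$$\mathsf P(z)=z_\star+\tfrac12\Lambda^{1/2}(I+C)\Lambda^{1/2}(z-z_\star).$$

Let $s_i=r^i$, and choose $z_\star=\Lambda^{1/2}w$ with $w=\sqrt\beta(s+\Sigma s)+\sqrt\alpha(s-\Sigma s)$. Then
$$\begin{aligned}w&=(\sqrt\beta+\sqrt\alpha)s+(\sqrt\beta-\sqrt\alpha)\Sigma s,\\ \Lambda w&=(1-\gamma)(\sqrt\beta+\sqrt\alpha)s+(1+\gamma)(\sqrt\beta-\sqrt\alpha)\Sigma s.\end{aligned}$$
In every entry except the first, $\frac12(I+C)$ divides $s$ by $1-\gamma$ and $\Sigma s$ by $1+\gamma$. So $w-\frac12(I+C)\Lambda w$ is supported on the first entry.

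Let $\mathcal L_j$ be the space of vectors supported on the first $j$ and last $j$ entries, with $\mathcal L_0=\{0\}$. Since $\Lambda^{1/2}$ preserves $\mathcal L_j$ and $C\mathcal L_j\subseteq\mathcal L_{j+1}$,
$$\mathsf P(\mathcal L_j)\subseteq\mathcal L_{j+1}.\tag{7}$$
Choose orthonormal coordinates in which $\mathcal L_j$ consists of the first $j$ coordinates of $x$ and of $y$.

For matrices $U_x,U_y$ with orthonormal columns and $M+N+1$ rows, consider
$$S(U_x^Tx,U_y^Ty)+\tfrac\mu2\|x-U_xU_x^Tx\|^2-\tfrac q2\|y-U_yU_y^Ty\|^2.$$
Given a method, treat its output as query $N+1$. When query $j$ is made, choose column $j$ of each matrix orthogonal to its earlier columns and to the corresponding parts of queries $1,\dots,j$. Choose the remaining columns orthogonal to all queries.

Under $(U_x^T,U_y^T)$, query $j$ then maps into $\mathcal L_{j-1}$. By (7), its answer depends only on the first $j$ columns, so the construction is consistent. The output maps into $\mathcal L_N$, which gives
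$$\mathcal E_N\ge\operatorname{dist}(z_\star,\mathcal L_N)/\|z_\star\|.$$
The vector $z_\star$ is a combination of $s$ and $\Sigma s$ with coefficients independent of $M$. The ratio therefore tends to $r^N$ as $M\to\infty$, and $\mathcal E_N\ge r^N$.

*The second term.* Drori and Taylor [9, Cor. 3] consider $\beta$-strongly convex functions $\phi$ on $\mathbb R^{2N+1}$ with $L$-Lipschitz gradient, where $L>\beta$. They show that no deterministic method with $N$ first-order queries guarantees a relative distance to the minimizer below $(\beta/L)^{1/4}(1-\sqrt{\beta/L})^N$.

Take such a $\phi$ with $L<1$, and let $\phi^*$ be its convex conjugate. Then $\phi^*-\frac12\|\cdot\|^2$ is strongly convex, and its gradient has Lipschitz constant $1/\beta-1=1/(\tau q)$. Thus
$$f=\tau^{-1}\big(\phi^*-\tfrac12\|\cdot\|^2\big)^*$$
is $q$-strongly convex with Lipschitz gradient, and $\phi$ is the Moreau envelope of $\tau f$. For $S=\frac\mu2\|x\|^2-f(y)$ we have
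$$\mathsf P(u,v)=\big((1-\alpha)u,\ v-\nabla\phi(v)\big),\qquad z_\star=(0,\arg\min\phi).$$
Every method in Definition 3 thus yields a first-order method for $\phi$. Letting $L\to1$ gives $\mathcal E_N\ge\beta^{1/4}(1-\sqrt\beta)^N$. ∎

*Remark 2.* The first term in (1) is the maximum exactly when $\sqrt\alpha\,(2-\sqrt\beta)\le1$, which always holds for $\tau\mu\le1/3$. Beyond this threshold, more strong convexity in $x$ does not improve the factor. As $\tau\to0$, $r_\star=1-2\tau\sqrt{\mu q}+O(\tau^2)$. This agrees with Section IV, since the implicit midpoint rule advances time by $2\tau$ per call.

## VI. Applications to Constrained Convex Optimization

### A. Augmented Primal-Dual Dynamics

For the linear program $\min\{d^Tx:Ax\le b\}$, the solver of [1, Sec. VI-A] is
$$\begin{aligned}\dot x&=-d-A^Ty-\rho(x-\hat x),&\dot{\hat x}&=\rho(x-\hat x),\\ \dot y&=\Pi_{\mathbb R^m_{\ge0}}[y,Ax-b-\rho(y-\hat y)],&\dot{\hat y}&=\rho(y-\hat y),\end{aligned}\tag{8}$$
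with $\rho>0$ and $y(0)\ge0$.

**Assumption 2.** The linear program has an optimal solution, and $d\ne0$.

By [1], [2], $z(t)$ and $\hat z(t)$ then converge to a common primal-dual optimal point $z_\star$. Let $B$ be the set of constraints that are active at every optimal solution. Every dual solution is supported on $B$, so the row submatrix $A_B$ is nonzero. Let $\sigma_B$ be its smallest nonzero singular value.

**Theorem 7.** Let Assumption 2 hold, and set
$$c_\rho=\rho-\sqrt{\max\{\rho^2-\sigma_B^2/4,\,0\}}.$$
For every $c<c_\rho$, every trajectory of (8) satisfies $\|z(t)-z_\star\|=O(e^{-ct})$, where $z_\star$ is its limit. The implied constant depends on $c$ and on the trajectory. For some trajectory with $\hat z(0)=z(0)$, the estimate fails for every $c>c_\rho$.

*Proof.* The main difficulty is that the projection might never stop switching. We show that the part of the state observable from the switching constraints decays at every rate below $\rho$.

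*Step 1: Reduction to a cone.* Partition the constraints into $P=\{j:y_{\star j}>0\}$, $Z=\{j:A_jx_\star<b_j\}$ and the remaining set $D$. Complementary slackness gives $P\subseteq B\subseteq P\cup D$. After a finite time, $y_Z=0$ and $y_P>0$. Delete the coordinates in $Z$, and put $e=z-z_\star$ and $\hat e=\hat z-z_\star$. From then on,
$$\dot e=Je-\rho(e-\hat e)+E\lambda,\qquad\dot{\hat e}=\rho(e-\hat e),\qquad J=\begin{bmatrix}0&-A_{P\cup D}^T\\A_{P\cup D}&0\end{bmatrix}.\tag{9}$$
Here $E$ selects the coordinates in $D$, so that $E^Te=y_D\ge0$. The vector $\lambda\ge0$ is the force exerted by the projection.

System (9) is a dissipative linear field projected onto a cone. Its flow is therefore nonexpansive and positively homogeneous. The initial states whose trajectories tend to zero form a closed, forward-invariant cone. By Dini's theorem, the convergence is uniform on the unit vectors of this cone. So the norm halves in a fixed time, and $(e,\hat e)$ decays at some exponential rate.

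Let $\mathcal O$ be the sum of the ranges of $E,JE,J^2E,\dots$, and let $\mathcal U=\mathcal O^\perp$. Both spaces are invariant under the skew-symmetric matrix $J$, so (9) splits along them.

*Step 2: The unobservable part.* On $\mathcal U$ the dynamics are linear and have no input. Let $(x,y)$ be a complex eigenvector of $J$ in $\mathcal U$ with eigenvalue $i\omega\ne0$. Then $y_D=0$, $A_Dx=0$, $x\ne0$ and $A_P^TA_Px=\omega^2x$. Hence $A_B^TA_Bx=\omega^2x$, and $|\omega|\ge\sigma_B$. The corresponding eigenvalues of (9) are
$$-\rho+i\omega/2\pm\nu,\qquad\nu=\sqrt{\rho^2-\omega^2/4},$$
whose real parts are at most $-c_\rho$. For $\omega=0$ the eigenvalues are $0$ and $-2\rho$. The constant mode is absent because $(e,\hat e)\to0$. So this part is $O(e^{-ct})$ for all $c<c_\rho$.

*Step 3: The observable part.* If $D$ is empty, then $\mathcal O=\{0\}$. Otherwise, let $w$ be the component of $(e,\hat e)$ in $\mathcal O\times\mathcal O$. It follows a linear system with input $\lambda$ and output $y_D$.

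This system passes the eigenvector test for observability. Indeed, suppose $(e,\hat e)$ is an eigenvector with eigenvalue $s$ and $E^Te=0$. Then
$$(s+\rho)\hat e=\rho e,\qquad(s+\rho)e=Je+\rho\hat e.$$
Either $s=-\rho$ and $e=0$, or $Je$ is a multiple of $e$. In both cases $e\in\mathcal U\cap\mathcal O=\{0\}$, and then $\hat e=0$, a contradiction.

Put $h=\mathbf 1^T(y_D+\lambda)$. Since $y_D$ and $\lambda$ are nonnegative, observability and variation of constants give
$$\|w(t)\|\le C_1\int_t^{t+1}h(s)\,ds.\tag{10}$$

Let $c_0=\sup\{c:e^{ct}w(t)\to0\}$, which is positive by Step 1. Suppose that $c_0<\rho$. For $0<c<\rho$ and a vector $p$ to be chosen, define
$$a_c=\frac{\rho^2}{\rho-c}-(\rho-c)>0,\qquad v_c=(a_cI-J)^{-1}Ep,\qquad m_c=v_c^T\Big(e+\frac\rho{\rho-c}\hat e\Big).$$
Note that $v_c\in\mathcal O$. By (9),
$$\dot m_c+cm_c=v_c^T\big((J+a_cI)e+E\lambda\big)=p^Ty_D+(E^Tv_c)^T\lambda.$$

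The matrix $M=E^T(a_{c_0}I-J)^{-1}E$ has a positive definite symmetric part. So no nonzero $u\ge0$ has $M^Tu\le0$. By Ville's theorem of the alternative, some $p\ge0$ has $Mp>0$, and a small perturbation makes $p>0$. Fix this $p$. By continuity there are $\delta,C_2>0$ such that, for all $c$ near $c_0$,
$$\dot m_c+cm_c\ge\delta h,\qquad|m_c|\le C_2\|w\|.$$

Take such a $c<c_0$, and put $H(t)=\int_t^\infty e^{cs}h(s)\,ds$. Since $e^{ct}m_c\to0$, integration and (10) give
$$\delta H(t)\le C_2e^{ct}\|w(t)\|\le C_1C_2\big(H(t)-H(t+1)\big).$$
Hence $H(t)=O(e^{-\epsilon t})$ for some $\epsilon>0$ that does not depend on $c$. By (10), $w(t)=O(e^{-(c+\epsilon)t})$. Choosing $c>c_0-\epsilon$ contradicts the definition of $c_0$. Thus $c_0\ge\rho\ge c_\rho$, which proves the first claim.

*Step 4: Sharpness.* By the Goldman–Tucker theorem, some optimal pair is strictly complementary. For this pair $D$ is empty and $P=B$. Start close to it, with $y_Z(0)=0$ and $\hat z(0)=z(0)$. The trajectory stays close by nonexpansiveness, so it follows (9) with no input. Along an eigenvector of $J$ with eigenvalue $i\omega$, the component of $e(0)$ is multiplied by
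$$e^{(-\rho+i\omega/2)t}\Big[\cosh\nu t+\Big(\rho+\frac{i\omega}2\Big)\frac{\sinh\nu t}\nu\Big],\tag{11}$$
where $\sinh(\nu t)/\nu=t$ if $\nu=0$. For real $\nu$, the bracket has modulus at least $\cosh\nu t$. For nonzero imaginary $\nu$, it is periodic and equals one at $t=0$. Taking $e(0)\ne0$ in a real invariant plane with $\omega=\pm\sigma_B$ proves the second claim. ∎

The rate $c_\rho$ is largest at $\rho=\sigma_B/2$, where it equals $\sigma_B/2$. This matches the lower bound of Section III.

**Corollary 8.** Fix $\sigma>0$, and consider the linear programs that satisfy Assumption 2, have $\sigma_B\ge\sigma$, and have a unique primal-dual solution. On each of them, (8) with $\rho=\sigma/2$ and $\hat z(0)=z(0)$ satisfies
$$\Gamma(t)\le(1+\sigma t)\,e^{-\sigma t/2}.$$
Conversely, for every augmentation with $n=m$ and every $t$, one of them has $\Gamma(t)\ge e^{-\sigma t/2}$.

*Proof.* The unique solution is strictly complementary. From an initial error $\epsilon$, the coordinates $y_Z$ vanish in time $O(\epsilon)$ and change the others by $O(\epsilon^2)$. It therefore suffices to bound (11). Uniqueness excludes $\omega=0$, so $|\omega|\ge2\rho$. Then $s=\sinh(\nu t)/\nu$ is real with $|s|\le t$, and
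$$|\cosh\nu t+i\omega s/2|^2=1+\rho^2s^2.$$
The bracket in (11) thus has modulus at most $1+2\rho t$. The converse is Corollary 3 for family (B), where $\sigma_B=|\omega|$. ∎

### B. Proximal Primal-Dual Dynamics

Consider $\min\{f(x):Ax\le b\}$, where $f$ is $\mu$-strongly convex with $l$-Lipschitz gradient and $AA^T\succeq\kappa I\succ0$. By [1, Secs. IV-B and VI-B], the proximal surrogate
$$\tilde L(u,y)=\min_x\big\{f(x)+y^T(Ax-b)+\tfrac\rho2\|x-u\|^2\big\}$$
is strongly convex-strongly concave with moduli $\mu\rho/(\mu+\rho)$ and $\kappa/(l+\rho)$. Its gradient is Lipschitz. The rate obtained in [1] is the smaller of the two moduli, and so it always lies below $\mu$. Theorem 5 replaces the minimum by the geometric mean, which is largest at $\rho=\sqrt{\mu l}$.

**Corollary 9.** Apply (5) to $\tilde L$ with $\rho=\sqrt{\mu l}$, exchanging the players if necessary. The dynamics converge globally at the rate $\sqrt{\mu\kappa}/(\sqrt\mu+\sqrt l)$, which exceeds $\mu$ whenever $\kappa>\mu(\sqrt\mu+\sqrt l)^2$.

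We do not claim that this last rate is optimal.

## VII. Conclusion

With unit gain on the gradient and no bound on the coupling, smooth state augmentation raises the rate $\min\{\mu,q\}$ to $\sqrt{\mu q}$ and no further. On linear programs, the tuned augmentation of You, Liu and Mallada already has the best exponent that can be guaranteed from a lower bound on $\sigma_B$, and degeneracy does not lower its asymptotic rate. For deterministic methods with a fixed proximal step, the optimal dimension-free factor under Assumption 1 is (1).

The continuous-time lower bounds do not cover nondifferentiable rules such as adaptive restarts. Theorem 7 does not bound the transient that precedes the asymptotic regime.
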